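# Exponential bounds on the efficiency loss of transformed-score estimators for the beta distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformed-score estimators of the beta shape parameters solve linear estimating equations, one for each transformation of the data. We determine, up to a constant factor in the exponent, how close to maximum likelihood such an estimator can come when it combines $k$ transformations fixed in advance. For every $k\ge3$, we give transformations for which a closed-form estimator has asymptotic efficiency at least $1-2^{-k}$, for all $\alpha,\beta>0$ and every linear combination of the parameters. Three transformations guarantee efficiency $8/9$, and six guarantee $99\%$. Conversely, on any parameter set $U$ of positive area, any $k$ fixed transformations satisfying second-moment conditions have worst-case efficiency loss at least $c_Ue^{-\gamma k}$, where $\gamma$ is an absolute constant. An example on a line segment shows that the area assumption cannot be dropped. The lower bound rests on the Lyons–McKean theorem on the winding of planar Brownian motion about two points.

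## 1 Introduction

The likelihood equations of the beta distribution involve the digamma function and are solved numerically. Explicit estimators avoid this step at some cost in precision, and it is natural to ask how small that cost can be made.

Following the gamma estimators of Ye and Chen (2017), closed-form beta estimators were obtained by Tamae et al. (2020), Papadatos (2024) and Chen and Xiao (2025). Vila et al. (2025) placed them in a common framework, in which each monotone transformation of the data supplies an unbiased equation that is linear in $(\alpha,\beta)$. They introduced a family of transformations and selected among the resulting estimators by likelihood. To attain efficiency they added a Fisher-scoring step, which requires the digamma and trigamma functions.

Transformed scores are instances of Stein's method of moments. Ebner et al. (2025) showed that this method is efficient when the test functions are built from derivatives of the distribution function at a pilot estimate. For the beta model these are derivatives of incomplete beta functions. Kume and Walker (2026) combined several Stein equations by the generalized method of moments (GMM) of Hansen (1982). Nagai and Yano (2026) observed that the variance approaches the efficiency bound as test functions are added.

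For the beta distribution itself, Papadatos (2024) and Chen and Xiao (2025) compared their asymptotic variances with the Cramér–Rao bound numerically. Oikonomidis and Trevezas (2026) proved that the estimator of Tamae et al. has smaller componentwise asymptotic variances than the moment estimator for all $\alpha,\beta>0$. To our knowledge, no earlier work bounds the attainable efficiency, from either side, in terms of the number of transformations.

In this paper we prove both bounds for transformations that are fixed in advance and satisfy the moment conditions of Section 2. We show that

- (i) an explicit choice of $k\ge3$ transformations loses at most $2^{-k}$ in efficiency on the whole parameter space;
- (ii) every choice of $k$ transformations has worst-case loss at least $c_Ue^{-\gamma k}$ on any parameter set $U$ of positive area, with $\gamma$ independent of $U$;
- (iii) a corresponding lower bound holds after data-driven selection among finitely many estimators;
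- (iv) on a particular line segment of parameters, the loss can be made smaller than any exponential in $k$.

Thus the number of transformations needed for efficiency $1-\varepsilon$ has exact order $\log(1/\varepsilon)$. The order is the same whether the parameter is unrestricted or is known to lie in an arbitrarily small fixed disc.

Section 2 defines the estimators and their efficiency loss. Section 3 gives the construction, and Section 4 the lower bound. Section 5 treats selection and the line segment. Section 6 contains concluding remarks, and the Appendix proves an auxiliary result in complex analysis.

## 2 Transformed scores for the beta distribution

Let $\Theta=(0,\infty)^2$, $\theta=(\alpha,\beta)^\top$ and $\nu=\alpha+\beta$. Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with density

$$f_\theta(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\qquad 0<x<1,$$

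and distribution function $F_\theta$. We write $\|\cdot\|_\theta$ for the norm of $L^2(f_\theta)$. The score $T=(T_1,T_2)^\top$ consists of the centered versions of $\log x$ and $\log(1-x)$. Its covariance matrix is the Fisher information $I$.

For $\phi\in C^1(0,1)$, define the Stein operator

$$S_\theta\phi(x)=x(1-x)\phi'(x)+(\alpha-\nu x)\phi(x)=\frac{[x(1-x)f_\theta(x)\phi(x)]'}{f_\theta(x)}.$$

We call the test function $\phi$ *admissible* at $\theta$ if $\phi$ and $x(1-x)\phi'$ belong to $L^2(f_\theta)$. In that case $x(1-x)f_\theta\phi$ has an integrable derivative, so it has limits at $0$ and $1$. These limits vanish because $f_\theta\phi$ is integrable. Hence

$$\mathbb E[S_\theta\phi(X)]=0,\qquad x(1-x)f_\theta(x)\phi(x)=\int_0^x (S_\theta\phi)f_\theta. \tag{1}$$

Vila et al. (2025) consider $[g^{-1}(X)]^{1/p}$, where $g$ maps an interval of positive numbers onto $(0,1)$. We take $g$ of class $C^2$ with nonvanishing derivative. Put $v=\log g^{-1}$. At $x=g(y^p)$ we have $\partial_p\,g(y^p)=v(x)/(p\,v'(x))$, so the score in $p$ equals $p^{-1}S_\theta\phi(X)$ with

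$$\phi(x)=\frac{v(x)}{x(1-x)v'(x)}.$$

Their second-moment conditions imply that $\phi$ is admissible. Conversely, every $\phi\in C^1(0,1)$ without zeros arises from the transformation

$$g^{-1}(x)=\exp\exp\int_{1/2}^x\frac{dy}{y(1-y)\phi(y)}. \tag{2}$$

We therefore work with test functions.

Let $\Phi$ be a space of admissible functions with basis $\boldsymbol\phi=(\phi_1,\dots,\phi_k)^\top$. Then $S_\theta\boldsymbol\phi=b-A\theta$, where

$$b(x)=x(1-x)\boldsymbol\phi'(x),\qquad A(x)=\bigl(-(1-x)\boldsymbol\phi(x),\;x\boldsymbol\phi(x)\bigr).$$

Put $G=\mathbb E[A(X)]$ and $\Omega=\operatorname{Cov}(S_\theta\boldsymbol\phi(X))$, and denote sample means by bars. A *transformed-score estimator based on $\Phi$* is a solution of

$$W_n(\bar b-\bar A\widehat\theta)=0, \tag{3}$$

where the $2\times k$ matrix $W_n$ may depend on the data and converges in probability to a constant matrix $W$ with $WG$ nonsingular. The case $k=2$ is the class of Vila et al. (2025). The two-step GMM estimator is

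$$\widehat\theta_\Phi=(\bar A^\top\widehat\Omega^{-1}\bar A)^{-1}\bar A^\top\widehat\Omega^{-1}\bar b,\qquad \widehat\Omega=\overline{(b-A\widetilde\theta)(b-A\widetilde\theta)^\top}. \tag{4}$$

For the pilot $\widetilde\theta$ we use the estimator of Tamae et al. (2020), which is consistent on $\Theta$. With this choice, (4) is a rational function of sample means.

The *efficiency* of an estimator with asymptotic covariance matrix $\Sigma$ is its efficiency for the least favorable linear combination,

$$\min_{c\ne0}\frac{c^\top I^{-1}c}{c^\top\Sigma c}.$$

The *loss* of $\Phi$ at $\theta$ is

$$\Lambda(\Phi,\theta)=\max_{c\neq0}\,\min_{\phi\in\Phi}\frac{\|c^\top T-S_\theta\phi\|_\theta^2}{\|c^\top T\|_\theta^2}.$$

The two are related by the standard projection argument for GMM.

**Lemma 2.1.** *Every estimator (3) is asymptotically normal with efficiency at most $1-\Lambda(\Phi,\theta)$. If $\Lambda(\Phi,\theta)<1$, the estimator (4) attains this value.*

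*Proof.* By (1), $S_\theta$ is injective on $\Phi$, so $\Omega$ is nonsingular. Integration by parts gives $G=\mathbb E[S_\theta\boldsymbol\phi\;T^\top]$. The boundary terms vanish by (1) and the Cauchy–Schwarz inequality.

It follows that $c^\top G^\top\Omega^{-1}Gc$ is the squared norm of the projection of $c^\top T$ on $S_\theta\Phi$. Thus $1-\Lambda(\Phi,\theta)$ is the smallest eigenvalue of $I^{-1/2}G^\top\Omega^{-1}GI^{-1/2}$.

From (3),

$$\sqrt n(\widehat\theta-\theta)=(WG)^{-1}W\,\sqrt n\;\overline{S_\theta\boldsymbol\phi}+o_p(1). \tag{5}$$

By the Gauss–Markov inequality, the limiting covariance is at least $(G^\top\Omega^{-1}G)^{-1}$, with equality for $W=G^\top\Omega^{-1}$. If $\Lambda(\Phi,\theta)<1$, then $G$ has rank two, and this $W$ is the limit of the weight $\bar A^\top\widehat\Omega^{-1}$ used in (4). ∎

For $U\subset\Theta$, our object of study is

$$L_k(U)=\inf_\Phi\,\sup_{\theta\in U}\Lambda(\Phi,\theta),$$

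where $\Phi$ ranges over the spaces of dimension at most $k$ that are admissible at every point of $U$.

## 3 A closed-form family with uniformly small loss

For integers $1\le m\le d$, let $\Phi_{m,d}$ be spanned by the $2m+d$ functions

$$x^j\quad(0\le j<d),\qquad x^j\log x,\quad x^j\log(1-x)\quad(0\le j<m).$$

They are admissible on $\Theta$. None has a zero in $(0,1)$, so each comes from a transformation (2).

**Theorem 3.1.** *For all $\theta\in\Theta$ and $1\le m\le d$,*

$$\Lambda(\Phi_{m,d},\theta)\le\binom{2d+1}{m}^{-2}.$$

*Proof.* Fix $\theta$ and $c=(c_1,c_2)^\top\neq0$. Let $\mathcal P_j$ denote the polynomials of degree at most $j$. For $0\le j\le m$, define

$$Z_j(x)=c_1\frac{x^j\log x}{\mathbb E[X^j]}+c_2\frac{(1-x)^j\log(1-x)}{\mathbb E[(1-X)^j]},$$

so that $c^\top T=Z_0-\mathbb E[Z_0]$.

**Step 1: reduction to polynomial approximation.** Since $S_\theta x^i=(\alpha+i)x^i-(\nu+i)x^{i+1}$, the operator $S_\theta$ maps $\mathcal P_{j-1}$ onto the mean-zero elements of $\mathcal P_j$. In particular, $\mathcal P_d\subset S_\theta\Phi_{m,d}+\mathbb R$.

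For $p\in\mathcal P_{m-1}$ we also have

$$S_\theta(p\log x)=(S_\theta p)\log x+(1-x)p,\qquad S_\theta(p\log(1-x))=(S_\theta p)\log(1-x)-xp.$$

In the first identity choose $p$ with $S_\theta p=1-x^j/\mathbb E[X^j]$. In the second choose $p$ with $S_\theta p=1-(1-x)^j/\mathbb E[(1-X)^j]$. This shows that $Z_0-Z_j\in S_\theta\Phi_{m,d}+\mathbb R$.

Both $c^\top T$ and the elements of $S_\theta\Phi_{m,d}$ have mean zero. Therefore, whenever $w_0+\dots+w_m=1$,

$$\min_{\phi\in\Phi_{m,d}}\|c^\top T-S_\theta\phi\|_\theta\le\min_{p\in\mathcal P_d}\Bigl\|\sum_{j=0}^m w_jZ_j-p\Bigr\|_\theta. \tag{6}$$

**Step 2: Jacobi coefficients.** The Jacobi polynomials

$$P_l=\frac{(-1)^l}{f_\theta}\frac{d^l}{dx^l}\bigl[x^l(1-x)^lf_\theta\bigr],\qquad l\ge0,$$

form an orthogonal basis of $L^2(f_\theta)$. Integrate by parts $l$ times, as in Afendras et al. (2011). For $a>-\alpha$ this gives

$$\mathbb E[X^aP_l]=a(a-1)\cdots(a-l+1)\,\mathbb E[X^a]\,\frac{(\beta)_l}{(\nu+a)_l},$$

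where $(\cdot)_l$ is the rising factorial. Differentiating at an integer $a=j$ with $0\le j<l$, we obtain

$$\frac{\mathbb E[X^j\log(X)P_l]}{\mathbb E[X^j]}=(-1)^{l-1-j}\,j!\,(l-1-j)!\,\frac{(\beta)_l}{(\nu+j)_l}.$$

Put $\kappa_j=j(\nu+j-1)$. Passing from $j-1$ to $j$ multiplies the right side by

$$-\frac{j(\nu+j-1)}{(l-j)(\nu+l+j-1)}=\frac{\kappa_j}{\kappa_j-\kappa_l}.$$

This factor is symmetric in $\alpha$ and $\beta$. By the reflection $x\mapsto1-x$, it also applies to the second term of $Z_j$. Hence, for $l>m$,

$$\mathbb E[Z_jP_l]=\lambda_j(\kappa_l)\,\mathbb E[Z_0P_l],\qquad \lambda_j(y)=\prod_{i=1}^j\frac{\kappa_i}{\kappa_i-y}. \tag{7}$$

**Step 3: choice of weights.** The functions $\lambda_0,\dots,\lambda_m$ span all rational functions of the form $p(y)/\prod_{i=1}^m(\kappa_i-y)$ with $p\in\mathcal P_m$. We may therefore choose the $w_j$ so that $\sum_jw_j\lambda_j$ equals

$$r(y)=\prod_{i=1}^m\Bigl(a_i+\frac{(1-a_i)\kappa_i}{\kappa_i-y}\Bigr),\qquad a_i=\frac{\kappa_i}{2\kappa_{d+1}-\kappa_i}.$$

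Evaluation at $y=0$ gives $\sum_jw_j=1$.

On $[\kappa_{d+1},\infty)$, the $i$th factor increases from $-a_i$ to $a_i$. Since $\kappa_i/\kappa_{d+1}\le i/(d+1)$,

$$\sup_{l>d}|r(\kappa_l)|\le\prod_{i=1}^m\frac{i}{2d+2-i}=\binom{2d+1}{m}^{-1}.$$

By (7) and Parseval's identity, the square of the right side of (6) is

$$\sum_{l>d}r(\kappa_l)^2\,\frac{\mathbb E[Z_0P_l]^2}{\|P_l\|_\theta^2}\le\binom{2d+1}{m}^{-2}\|c^\top T\|_\theta^2.\qquad∎$$

By Lemma 2.1, the estimator (4) has the following guarantees throughout $\Theta$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $(m,d)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ |
| Loss at most | $1/9$ | $1/25$ | $1/49$ | $1/100$ | $1/441$ | $1/1296$ |

**Corollary 3.2.** *For every $k\ge3$, some $\Phi_{m,d}$ with $2m+d=k$ has loss at most $2^{-k}$ throughout $\Theta$.*

*Proof.* The table covers $k=3,4,5$. Replacing $(m,d)$ by $(m+1,d+1)$ adds three functions and multiplies $\binom{2d+1}{m}$ by

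$$\frac{(2d+3)(2d+2)}{(m+1)(2d+2-m)}\ge\frac{4(2d+2)}{2d+3}>\sqrt8.\qquad∎$$

**Example 3.1** (Three equations). For $\Phi_{1,1}$, the estimating functions are

$$\alpha-\nu x,\qquad(\alpha-\nu x)\log x+1-x,\qquad(\alpha-\nu x)\log(1-x)-x.$$

Equivalent identities appear in Tamae et al. (2020), whose estimator uses the first function and the difference of the other two. Keeping all three in (4) guarantees efficiency at least $8/9$ for all $\alpha,\beta>0$.

## 4 A lower bound for arbitrary transformations

We now show that no choice of transformations improves on exponential decay, even if it is tailored to a small region of parameters.

**Theorem 4.1.** *There is an absolute constant $\gamma<\infty$ with the following property. For every compact $V\subset\Theta$ and every $\eta>0$, there is $c=c(V,\eta)>0$ such that*

$$\sup_{\theta\in U}\Lambda(\Phi,\theta)>c\,e^{-\gamma k}$$

*for every measurable $U\subset V$ of area at least $\eta$, every $k\ge1$, and every space $\Phi$ of dimension at most $k$ that is admissible on $U$.*

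In particular, if $\Phi$ is admissible on $V$, its loss exceeds $ce^{-\gamma k}$ at all points of $V$ outside a set of area less than $\eta$.

The proof concerns the function

$$Y_\theta(x)=x^{-\alpha}(1-x)^{-\beta}\,\partial_\alpha F_\theta(x),$$

which is proportional to an optimal test function of Ebner et al. (2025). A space with small loss on $U$ approximates $Y_\theta$ for $\theta\in U$. We continue a multiple of $Y_\theta$ analytically to negative values of $\alpha$, where it produces polynomials of every degree. A $k$-dimensional space cannot approximate all of $\mathcal P_k$. The difficulty is to carry the approximation from $U$ to parameters at distance of order $k$ without losing too much accuracy.

For this purpose, consider the Riemann surface

$$M=\{z=(\tau,\sigma)\in\mathbb C^2:\ e^\tau+e^\sigma=1\}.$$

The map $t=e^\tau$ makes $M$ the maximal abelian cover of $\mathbb C\setminus\{0,1\}$. Its deck transformations are the translations by $\mathcal L=(2\pi i\mathbb Z)^2$. On $M$, the function $t^{-\alpha}(1-t)^{-\beta}$ becomes the single-valued function

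$$e_\theta(z)=e^{-\alpha\tau-\beta\sigma}.$$

For a complex measure $\mu$ with compact support in $M$, put $\widehat\mu(\theta)=\int e_\theta\,d\mu$ for $\theta\in\mathbb R^2$. Let $\|\mu\|$ denote its total variation.

**Lemma 4.2.** *For every compact $K\subset M$ there is a constant $D=D(K)$ with the following property. For every compact $V\subset\mathbb R^2$ and every $\eta>0$, there is $C=C(K,V,\eta)$ such that*

$$|\widehat\mu(\theta)|\le Ce^{D|\theta|}\delta^{1/4}\qquad\text{for all }\theta\in\mathbb R^2$$

*whenever $\mu$ is supported in $K$, $\|\mu\|\le1$, $0<\delta\le1$, and $|\widehat\mu|\le\delta$ on a measurable subset of $V$ of area at least $\eta$.*

This lemma is proved in the Appendix. The next one connects it with the beta model. Put $J=[1/4,1/2]$ and $q=1-e^{-2\pi i\nu}$, and define monic polynomials $p_j$ by

$$\sum_{j\ge0}p_j(x)y^j=\frac{(1-y)^{-1/2}}{1-xy}. \tag{8}$$

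**Lemma 4.3.** *There are a compact set $K\subset M$ and a constant $C_1$ with the following property. For every $h\in L^2(J)$ of norm one, some measure $\mu$ on $K$ with $\|\mu\|\le C_1$ satisfies*

$$\widehat\mu(\theta)=q^2\int_JhY_\theta\,dx\qquad(\theta\in\Theta), \tag{9}$$

$$\widehat\mu\bigl(-j-\tfrac12,\tfrac12\bigr)=4\pi\int_Jh\,p_j\,dx\qquad(j=0,1,2,\dots). \tag{10}$$

*Proof.* For $\theta\in\Theta$ and $x\in J$, a classical formula for the incomplete beta function (DLMF, §8.17) states that

$$R_\theta(x):=x^{-\alpha}(1-x)^{-\beta}F_\theta(x)=\frac1{2\pi i}\int_{3/4-i\infty}^{3/4+i\infty}\frac{t^{-\alpha}(1-t)^{-\beta}}{t-x}\,dt,$$

with principal branches. Split the line into the segment $\Gamma_0$ in $|t|\le2$ and the upper and lower rays $\Gamma_\pm$, with both rays oriented outward. Let $O_\pm$ be the circle $|t|=2$, traversed counterclockwise from the initial point of $\Gamma_\pm$, with the branch continued along it.

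One turn multiplies the integrand by $e^{-2\pi i\nu}$, and the integrand is $O(|t|^{-\nu-1})$. Cauchy's theorem in the exterior of the disc, cut along $\Gamma_\pm$, therefore gives $q\int_{\Gamma_\pm}=\int_{O_\pm}$. Hence $qR_\theta=Q_\theta$, where

$$Q_\theta(x)=\frac1{2\pi i}\Bigl(q\int_{\Gamma_0}+\int_{O_+}-\int_{O_-}\Bigr)\frac{e_\theta\,dt}{t-x}$$

and the paths are lifted to $M$. This expression is defined for every $\theta\in\mathbb R^2$, and so is

$$E_\theta(x)=q\,(\partial_\alpha+\log x)Q_\theta(x)-2\pi i\,e^{-2\pi i\nu}Q_\theta(x).$$

Since $Y_\theta=(\partial_\alpha+\log x)R_\theta$, we have $E_\theta=q^2Y_\theta$ on $\Theta$.

Multiplying a transform $\widehat\mu$ by $e^{-2\pi i\nu}$ translates the measure by $(2\pi i,2\pi i)$. Applying $\partial_\alpha$ multiplies the measure by $-\tau$. The paths are compact, and $|t-x|\ge1/4$ on them. It follows that $\int_JhE_\theta\,dx=\widehat\mu(\theta)$, where $\mu$ is supported in a fixed compact set and $\|\mu\|$ is bounded independently of $h$. This proves (9).

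At $\theta=(-j-\frac12,\frac12)$ we have $q=0$, and $e_\theta=\pm i\,t^j(1-1/t)^{-1/2}$ on $O_\pm$. Expanding in powers of $1/t$ and using (8) gives $Q_\theta=2i\,p_j$. Thus $E_\theta=4\pi p_j$, which proves (10). ∎

*Proof of Theorem 4.1.* Let $0<\delta\le1$ satisfy $\sup_U\Lambda(\Phi,\theta)\le\delta^2$. Below, $C$ denotes constants that depend only on $V$ and $\eta$.

For each $\theta\in U$, choose $\phi_\theta\in\Phi$ with $\|T_1-S_\theta\phi_\theta\|_\theta\le\delta\|T_1\|_\theta$. Since $\partial_\alpha F_\theta(x)=\int_0^xT_1f_\theta$, identity (1) and the Cauchy–Schwarz inequality give

$$\Bigl|Y_\theta(x)-\frac{\phi_\theta(x)}{B(\alpha,\beta)}\Bigr|\le x^{-\alpha}(1-x)^{-\beta}\,\delta\,\|T_1\|_\theta\le C\delta,\qquad x\in J. \tag{11}$$

We now use the dimension argument familiar from the theory of widths (Pinkus, 1985). As $\dim\mathcal P_k>\dim\Phi$, there is a polynomial $h=\sum_{j=0}^kh_jx^j$ of norm one in $L^2(J)$ that is orthogonal there to $\Phi$. Let $\mu$ be the corresponding measure in Lemma 4.3.

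By (9) and (11), $|\widehat\mu|\le C\delta$ on $U$. Apply Lemma 4.2 to a fixed multiple of $\mu$. By (10),

$$\Bigl|\int_Jh\,p_j\,dx\Bigr|\le Ce^{Dk}\delta^{1/4},\qquad0\le j\le k. \tag{12}$$

Here $D$ is absolute, because the set $K$ of Lemma 4.3 is fixed.

By (8), $x^j$ is a linear combination of $p_0,\dots,p_j$ whose coefficients are Taylor coefficients of $(1-y)^{1/2}$. Their absolute values sum to at most $2$. Hence (12) also holds with $x^j$ in place of $p_j$.

It remains to bound the coefficients of $h$. The orthonormal polynomials on $J$ are $2\sqrt{2l+1}\,\mathrm{Le}_l(8x-3)$, where $\mathrm{Le}_l$ is the Legendre polynomial. Laplace's integral gives $|\mathrm{Le}_l(y)|\le(2|y|+1)^l$ for complex $y$. By the Cauchy–Schwarz inequality, $|h|\le2(k+1)23^k$ on the unit circle. Cauchy's estimates then give

$$\sum_j|h_j|\le2(k+1)^2\,23^k\le2\cdot92^k.$$

Consequently,

$$1=\sum_{j=0}^kh_j\int_Jh\,x^j\,dx\le C\,(92e^D)^k\,\delta^{1/4}.$$

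This holds for every $\delta$ allowed above, so the theorem follows with $\gamma=8(D+\log92)$. ∎

Every set of positive area meets some compact subset of $\Theta$ in positive area. Combining Theorem 4.1 with Corollary 3.2 therefore gives the main result.

**Corollary 4.4.** *For every measurable $U\subset\Theta$ of positive area, there is $c_U>0$ such that*

$$c_Ue^{-\gamma k}\le L_k(U)\le L_k(\Theta)\le2^{-k},\qquad k\ge3.$$

*The least number of fixed admissible transformations giving efficiency at least $1-\varepsilon$ throughout $U$ is therefore of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.*

## 5 Scope of the lower bound

### 5.1 Likelihood-guided selection

An estimator selected from several candidates need not have the form (3). Nevertheless, the loss still controls its distance from the maximum likelihood estimator $\widehat\theta_{\rm ML}$.

**Corollary 5.1.** *Let $\widehat\theta_1,\dots,\widehat\theta_R$ be estimators (3) based on $\Phi$, with $R$ fixed, and suppose that $\Lambda=\Lambda(\Phi,\theta)>0$. If $\widehat\theta$ is chosen among them by any rule, then*

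$$\liminf_{n\to\infty}\mathbb P\Bigl\{n\,\bigl|I^{1/2}(\widehat\theta-\widehat\theta_{\rm ML})\bigr|^2\ge\frac{\Lambda}{4R^2}\Bigr\}\ge\frac12.$$

*Proof.* The covariance between the influence function in (5) and $T$ is the identity matrix. Hence $\sqrt n\,I^{1/2}(\widehat\theta_j-\widehat\theta_{\rm ML})$ has a centered normal limit with covariance $I^{1/2}\Sigma_jI^{1/2}-\mathrm{Id}$. By Lemma 2.1, this matrix has an eigenvalue at least $(1-\Lambda)^{-1}-1\ge\Lambda$.

The limiting probability that the norm of this vector is below $\sqrt\Lambda/(2R)$ is therefore at most $\mathbb P\{|N(0,1)|\le1/(2R)\}\le1/(2R)$. A union bound over $j$ finishes the proof. ∎

This covers the grid selection of Vila et al. (2025), with $R=25$ and $k\le26$, wherever their candidate systems are nonsingular.

### 5.2 Faster decay on a line segment

**Example 5.1.** Let $U_0=\{(\alpha,1):1\le\alpha\le2\}$. We show that, for an absolute constant $C$,

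$$L_{2m+1}(U_0)\le C\,(2/m)^{2m},\qquad m\ge2. \tag{13}$$

The loss still refers to the estimation of both parameters.

Put $\phi_j=(1-x^j)/(1-x)$, and let $\Phi$ be spanned by

$$\frac{\log x}{1-x},\qquad\phi_1,\dots,\phi_m,\qquad\sum_{j>m}j^{-l}\phi_j\quad(2\le l\le m+1).$$

These functions are admissible. For the last group, this follows because the coefficient of $x^i$ in the Taylor series is $O(1/i)$.

When $\beta=1$, direct calculation gives

$$S_\theta\Bigl(\frac{\log x}{1-x}\Bigr)=1+\alpha\log x=\alpha T_1,\qquad S_\theta\phi_j=\alpha-(\alpha+j)x^j.$$

Thus $T_1\in S_\theta\Phi$.

To approximate $T_2$, set $\epsilon_j=0$ for $j\le m$ and $\epsilon_j=(-\alpha/j)^m$ for $j>m$. By the formula for a finite geometric sum,

$$\phi=\sum_{j\ge1}\frac{1-\epsilon_j}{j(j+\alpha)}\,\phi_j$$

belongs to $\Phi$. Moreover, $S_\theta\phi-T_2$ is the centered version of $\sum_j\epsilon_jx^j/j$. Hence

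$$\|T_2-S_\theta\phi\|_\theta\le(2/m)^m\,\|\log(1-x)\|_\theta.$$

On $U_0$ the last norm is bounded and $I$ is uniformly positive definite, so (13) follows.

## 6 Concluding remarks

With $k$ fixed transformations, the least worst-case efficiency loss for the beta distribution decays exponentially in $k$ on every parameter set of positive area. Polynomials and their products with $\log x$ and $\log(1-x)$ attain this order on the whole parameter space. The resulting estimator needs only logarithms of the data and arithmetic operations.

The results concern asymptotic distributions at each fixed parameter value, and we make no claim about small samples. The lower bound does not apply to the one-step estimator of Vila et al. (2025) or to the data-dependent test functions of Ebner et al. (2025), which lie outside the class (3). The exponents in Corollary 4.4 do not match, and we have not computed $\gamma$. The exact exponent, and whether it is the same on $\Theta$ as on a small disc, remain open.

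## Appendix A. Proof of Lemma 4.2

Area, derivatives and the Laplacian on $M$ are taken in the coordinate $t$. We use two published results.

**Theorem A** (Lyons and McKean, 1984; McKean and Sullivan, 1984). *Brownian motion on the maximal abelian cover $M$ of $\mathbb C\setminus\{0,1\}$ is transient. Equivalently, $M$ has a Green function.*

**Theorem B** (Brudnyi and Ganzburg, 1973). *Let $U$ be a measurable subset of positive area of a convex body $V\subset\mathbb R^2$. Every real polynomial $P$ of degree at most $N$ satisfies $\sup_V|P|\le(8|V|/|U|)^N\sup_U|P|$.*

Theorem B extends to complex coefficients by applying it to $\operatorname{Re}(\zeta P)$ for all $|\zeta|=1$.

**Lemma A.1.** *For every nonzero $\rho\in C_c^\infty(M)$ with $\rho\ge0$, there is a smooth function $u<0$ such that $\Delta u=\rho$ and $\{u\le-\varepsilon\}$ is compact for every $\varepsilon>0$.*

*Proof.* Exhaust $M$ by smoothly bounded, relatively compact domains $M_j$ containing $\operatorname{supp}\rho$. Let $u_j$ solve $\Delta u_j=\rho$ in $M_j$ with zero boundary values, and extend it by zero. By Theorem A, the $u_j$ decrease to a finite Green potential $u<0$ with $\Delta u=\rho$.

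The maximum principle gives $|u|\le\max_{\operatorname{supp}\rho}|u|$. Also,

$$\int|\nabla u_j|^2=-\int\rho u_j\le-\int\rho u.$$

Hence $\nabla u\in L^2(M)$, and $\nabla u_j\to\nabla u$ weakly.

For $\omega\in\mathcal L$, write $u^\omega=u(\cdot+\omega)$, and similarly $\rho^\omega$. Letting $j\to\infty$ in $\int\rho^\omega u_j=-\int\nabla u^\omega\cdot\nabla u_j$ gives

$$\int\rho\,u^{-\omega}=-\int\nabla u^\omega\cdot\nabla u.$$

The right side tends to zero as $|\omega|\to\infty$, because translates of an $L^2$ function tend weakly to zero. On any relatively compact domain, $-u^\omega$ is positive and harmonic once $|\omega|$ is large. Harnack's inequality now shows that $u^\omega\to0$ locally uniformly.

Choose $a\in(0,1/4)$ so small that

$$M_0=\{z\in M:\ a\le|t|\le1/a,\ |1-t|\ge a\}$$

contains $\operatorname{supp}\rho$. This set is the union of the translates of a compact set, so $u$ tends to zero at infinity along $M_0$.

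Each component of $M\setminus M_0$ is a half-plane in the coordinate $\tau$ or $\sigma$, with boundary in $M_0$. There $u$ is bounded and harmonic, so it is the Poisson integral of boundary values that vanish at infinity. It therefore tends to zero at infinity in each closed half-plane.

Finally, the compact set $M_0\cap\{u\le-\varepsilon/2\}$ meets only finitely many of the boundary lines. In all the other half-planes, $|u|\le\varepsilon/2$. Thus $\{u\le-\varepsilon\}$ is compact. ∎

The next lemma applies the weighted $\bar\partial$ method of Hörmander (1965).

**Lemma A.2.** *For every compact $K\subset M$ there are a compact $K'\subset M$ and a constant $C$ with the following property. For every holomorphic $g$ on $M$ and every $N\ge0$, some holomorphic $w$ on $M$ satisfies*

$$\|w\|_{L^2(M)}\le Ce^{N}\sup_{K'}|g|,\qquad\sup_K|g-w|\le Ce^{-N}\sup_{K'}|g|.$$

*Proof.* Take $u$ from Lemma A.1, scaled so that $u\le-2$ on a compact neighborhood $K_1$ of $K$. Choose $\chi\in C_c^\infty(M)$ equal to one on $\{u\le-1\}$, and put $K'=\operatorname{supp}\chi$. Lemma A.1 also supplies a smooth subharmonic $u_1<0$ with $\Delta u_1\ge4$ on $K'$. Set $\psi=2Nu+u_1$.

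For $\zeta\in C_c^\infty(M)$, integration by parts gives

$$\int|\partial\zeta-\zeta\,\partial\psi|^2e^{-\psi}=\int\Bigl(|\bar\partial\zeta|^2+\tfrac14\Delta\psi\,|\zeta|^2\Bigr)e^{-\psi}\ge\int_{K'}|\zeta|^2e^{-\psi}.$$

The left side is the squared norm of the formal adjoint of $\bar\partial$ in $L^2(e^{-\psi})$, applied to $\zeta$. The function $g\,\bar\partial\chi$ is supported in $K'$. By the Hahn–Banach and Riesz theorems, there is $v$ with $\bar\partial v=g\,\bar\partial\chi$ and

$$\int|v|^2e^{-\psi}\le\int|g\,\bar\partial\chi|^2e^{-\psi}\le Ce^{2N}\sup_{K'}|g|^2.$$

The last inequality holds because $u\ge-1$ on the support of $\bar\partial\chi$.

The function $w=\chi g-v$ is holomorphic. Since $\psi\le0$, it satisfies the first bound. On $K_1$ we have $g-w=v$ and $e^{-\psi}\ge e^{4N}$. Therefore $\|g-w\|_{L^2(K_1)}\le Ce^{-N}\sup_{K'}|g|$, and the mean value inequality gives the second bound. ∎

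We next show that every square-integrable holomorphic function on $M$ is a superposition of the functions $e_\theta$ with $\theta$ in the unit square. The proof is the usual Fourier decomposition over a deck group.

**Lemma A.3.** *Every holomorphic $w\in L^2(M)$ has a representation*

$$w=\int_{[0,1]^2}c(\theta)\,e_\theta\,d\theta,\qquad\int_{[0,1]^2}|c(\theta)|\,d\theta\le2\|w\|_{L^2(M)}.$$

*Proof.* The functions $\theta\mapsto e^{\theta\cdot\omega}$, $\omega\in\mathcal L$, are orthonormal on $[0,1]^2$. For every relatively compact open set $M'\subset M$, the series

$$w_\theta(z)=\sum_{\omega\in\mathcal L}e^{\theta\cdot\omega}\,w(z+\omega)$$

therefore converges in $L^2([0,1]^2\times M')$. Holomorphic functions form a closed subspace of $L^2(M')$. Using an exhaustion of $M$, we see that $w_\theta$ is holomorphic on $M$ for almost every $\theta$. Also, $w=\int_{[0,1]^2} w_\theta\,d\theta$.

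Translation by $\omega$ multiplies both $w_\theta$ and $e_\theta$ by $e^{-\theta\cdot\omega}$. Hence $w_\theta=c_\theta(t)e_\theta$, where $c_\theta$ is holomorphic on $\mathbb C\setminus\{0,1\}$. Parseval's identity on a fundamental domain gives

$$\int_{[0,1]^2}\int_{\mathbb C}|c_\theta(t)|^2\,|t|^{-2\alpha}|1-t|^{-2\beta}\,d\mathrm{Area}(t)\,d\theta=\|w\|_{L^2(M)}^2. \tag{14}$$

The inner integral is finite for almost every $\theta$. Its weight is bounded below near $0$ and $1$, so both singularities of $c_\theta$ are removable. Near infinity the weight is at least a constant times $|t|^{-4}$. This forces the entire function $c_\theta$ to be a constant $c(\theta)$.

The weight is at least one on the disc $|t-\frac12|<\frac12$, which has area $\pi/4$. The stated bound follows from (14) and the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.2.* We first bound $\widehat\mu$ on the unit square. Let $V'$ be a square containing $V\cup[0,1]^2$. Put

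$$\lambda=\frac{8|V'|}{\eta},\qquad a=\max_{\theta\in V',\,z\in K}|\theta\cdot z|,$$

and choose the integer $N\ge0$ with $\lambda^N\le\delta^{-1/2}<\lambda^{N+1}$. The Taylor polynomial $P$ of $\widehat\mu$ of degree $N$ at the origin satisfies

$$\sup_{V'}|\widehat\mu-P|\le\sum_{j>N}\frac{a^j}{j!}\le e^{a\lambda^2}\lambda^{-2(N+1)}\le e^{a\lambda^2}\delta.$$

Applying Theorem B to $P$ on the set where $|\widehat\mu|\le\delta$, we obtain

$$\sup_{[0,1]^2}|\widehat\mu|\le\lambda^N(1+e^{a\lambda^2})\delta+e^{a\lambda^2}\delta\le(1+2e^{a\lambda^2})\,\delta^{1/2}. \tag{15}$$

Now fix $\theta\in\mathbb R^2$. Take $K'$ from Lemma A.2 and put $D=\max_{K'}|z|$, which depends only on $K$. Then $\sup_{K'}|e_\theta|\le e^{D|\theta|}$. Apply Lemma A.2 to $g=e_\theta$ with parameter $N'\ge0$, and let $w$ be the resulting function. Lemma A.3 and Fubini's theorem give

$$\Bigl|\int w\,d\mu\Bigr|\le2\|w\|_{L^2(M)}\sup_{[0,1]^2}|\widehat\mu|.$$

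Together with (15), this yields

$$|\widehat\mu(\theta)|\le\Bigl|\int w\,d\mu\Bigr|+\sup_K|e_\theta-w|\le Ce^{D|\theta|}\bigl(e^{N'}\delta^{1/2}+e^{-N'}\bigr).$$

The choice $e^{-N'}=\delta^{1/4}$ proves the lemma. ∎

## References

Afendras, G., Papadatos, N. and Papathanasiou, V. (2011). An extended Stein-type covariance identity for the Pearson family with applications to lower variance bounds. *Bernoulli* 17, 507–529.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 345–356.

Chen, P. and Xiao, X. (2025). Novel closed-form point estimators for the beta distribution. arXiv:2210.05536.

DLMF. *NIST Digital Library of Mathematical Functions*, §8.17, Incomplete beta functions.

Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2025). Stein's method of moments. arXiv:2305.19031.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

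Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 89–152.

Kume, A. and Walker, S. G. (2026). On Stein's method of moments and generalized score matching. arXiv:2602.06482.

Lyons, T. J. and McKean, H. P. (1984). Winding of the plane Brownian motion. *Adv. Math.* 51, 212–225.

McKean, H. P. and Sullivan, D. (1984). Brownian motion and harmonic functions on the class surface of the thrice punctured sphere. *Adv. Math.* 51, 203–211.

Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843.

Oikonomidis, I. and Trevezas, S. (2026). Asymptotic efficiency comparison of explicit Dirichlet shape estimators. arXiv:2611.26124.

Papadatos, N. (2024). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer, Berlin.

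Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. *Jpn. J. Stat. Data Sci.* 3, 543–561.

Vila, R., Saulo, H., Quintino, F. and Ramos, P. L. (2025). A transformed-score approach to closed-form and one-step efficient estimation for the beta distribution. arXiv:2508.12169.

Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. *Amer. Statist.* 71, 177–181.
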